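\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rr}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\far}{far}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Interpolatory estimators with optimal rate\\ for distributed set membership problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents receives an infinite stream of measurements, each confining an unknown parameter in $\rr^n$ to a closed convex set. Farina, Garulli and Giannitrapani proved that two projection schemes drive all the estimates to a common point of the global feasible set. This paper obtains the same conclusion, under the same assumptions on the data, together with the optimal rate. The agents still project on their local sets and transmit only estimates, but combine them by a new rule. For all $\varepsilon$ simultaneously, the number of instants at which some estimate is farther than $\varepsilon$ from some local feasible set is $O(\Delta n\log(1/\varepsilon))$, where $\Delta$ is the diameter of the network. No regularity, interior point or excitation condition is needed. No deterministic estimator can improve this bound by more than an absolute factor, whereas the original schemes may need $\Omega(1/\varepsilon^2)$ instants.
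\end{abstract}

\section{Introduction}
\label{sec:intro}
When measurement errors are only known to be bounded, each observation rules out part of the parameter space, and the values which survive all the observations form the feasible set \cite{S68,MV91}. Describing this set exactly is seldom affordable. One therefore looks for an \emph{interpolatory} estimator, that is, one returning a feasible point.

In a sensor network each agent knows only its own data. Farina, Garulli and Giannitrapani \cite{FGG} studied two schemes for this situation: cyclic projections along a ring, and weighted averaging followed by local projections. Their main theorems state that, for closed convex measurement sets with a common point, all the estimates tend to the same feasible point. They left the rate of convergence as an open problem.

Later work has mostly weakened the requirements on the network. Time-varying graphs and asynchronous agents are treated in \cite{FGG19,FGG22}, and related results for finitely many fixed sets are given in \cite{FM18,PCC20}. For fixed sets, geometric rates are known under interior point or regularity conditions, with constants depending on the sets \cite{NOP10,NL17}. Without such conditions the known bounds are polynomial: for instance, cyclic projections approach each set at rate $o(k^{-1/4})$ \cite{RZ23}. Regularity is a delicate requirement in set membership estimation, because informative data shrink the feasible set to a point or to a set of lower dimension.

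This paper determines the best rate attainable under the sole assumptions of convexity and consistency. Since an informative measurement may arrive at any time, the rate is measured by the total number $T(\varepsilon)$ of instants at which the estimates disagree, or miss some local feasible set, by more than $\varepsilon$. For both scenarios of \cite{FGG} we give an algorithm whose estimates converge to a common feasible point and which satisfies
\begin{equation}
\label{eq:intro}
T(\varepsilon)=O\big(\Delta\, n\log(\rho/\varepsilon)\big)\qquad\text{for all }0<\varepsilon\le\rho/4 .
\end{equation}
Here $\Delta$ is the time taken by information to cross the network, $\rho$ bounds the initial error, and the hidden constant is absolute. If $\rho$ underestimates the initial error, convergence is unaffected and \eqref{eq:intro} gains a term of lower order in $\varepsilon$. We also show that \eqref{eq:intro} is optimal among all deterministic algorithms, even those with unlimited messages. For the schemes of \cite{FGG}, instead, $T(\varepsilon)$ can be of order $\rho^2/\varepsilon^2$ whatever the weights, so their fusion rule has to be changed. The price is that the agents must know a bound $\Delta$ and solve a convex program once every $\Delta$ steps.

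The construction has several sources. For an accuracy $\varepsilon$ \emph{fixed in advance}, a count of order $n\log(1/\varepsilon)$ is classical for cutting-plane methods, and Lemma~\ref{lem:mid} is a variant of the argument behind the method of inscribed ellipsoids \cite{TKE88}. Cutting planes have been shared among processors in \cite{TL87,BNA14}. Volume potentials at several scales are used in contextual search \cite{LPS21,G21}, and multiplicative reweighting is standard in online learning \cite{LW94}. However, a method tuned to one accuracy is not asymptotically interpolatory. Lowering its tolerance over time does not by itself give convergent estimates, nor does it control large violations caused by late data. The Steiner point \cite{B20} does converge, but its bound on the total movement only yields a count of order $n\rho/\varepsilon$. The new ingredient is a rule which attains the optimal count \emph{at all accuracies at once} and produces a \emph{convergent} sequence. We are not aware of such a rule even in the centralized case.

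Section~\ref{sec:form} states the problem and the two algorithms. Section~\ref{sec:conv} proves convergence, the rate and the lower bounds. Section~\ref{sec:app} specializes the results to linear regression, and Section~\ref{sec:concl} lists open questions.

\section{Problem formulation}
\label{sec:form}

\subsection{Preliminaries}
Norms are Euclidean and $\log$ is the logarithm to base $2$. Let $p=P_Z[z]$ be the projection of $z$ on a closed convex set $Z$. The usual inequality $(z-p)^\top(\theta-p)\le0$ can be written as
\begin{equation}
\label{eq:proj}
(p-z)^\top(\theta-z)\ge\norm{p-z}^2,\qquad \theta\in Z .
\end{equation}
For a finite set $Y$, let $\far_z Y$ be the point of $Y$ farthest from $z$, with ties broken lexicographically.

\begin{definition}[Ellipsoid and mean radius]
For $c\in\rr^n$ and a symmetric matrix $Q\succeq0$, let
$$
E(c,Q)=\{c+Q^{1/2}u:\ \norm u\le1\},\qquad g(Q)=(\det Q)^{1/(2n)} .
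$$
\end{definition}
The halfspace $\{y:a^\top y\ge\beta\}$ contains $E(c,Q)$ if and only if
\begin{equation}
\label{eq:incl}
a^\top c-\beta\ge\|Q^{1/2}a\| ,
\end{equation}
which is a convex condition on $(c,Q^{1/2})$. As functions of $Q^{1/2}$, $\tr Q$ is convex and $g(Q)$ is concave, the latter by Minkowski's determinant inequality. Moreover, $g(Q)^2\le\tr Q/n$.

\subsection{Set membership estimation}
We adopt the model of \cite{FGG}. At time $k=1,2,\dots$, node $i\in\{1,\dots,N\}$ obtains a measurement set $M_i(k)\subseteq\rr^n$. The local feasible sets and the global asymptotic feasible set are
$$
X_i(k)=\bigcap_{h=1}^kM_i(h),\qquad X=\bigcap_{i=1}^N\bigcap_{k\ge1}X_i(k).
$$
The estimate of node $i$ at time $k$ is $x_i(k)$. Performance is measured by
\begin{align*}
e(k)&=\max_{i,j}\,\max\big\{\norm{x_i(k)-x_j(k)},\ \dist(x_i(k),X_j(k))\big\},\\
T(\varepsilon)&=\#\{k\ge1:\ e(k)>\varepsilon\}.
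\end{align*}
Thus $e(k)$ compares every estimate with all the data collected in the network up to time $k$, including those which cannot yet have reached the node.

The nodes share an initial guess $x_0$ and a scale $\rho>0$, both arbitrary, and we set $D=\dist(x_0,X)$. All computations are performed in the coordinates $(x-x_0)/\rho$. Accordingly, the algorithms and Lemmas~\ref{lem:opt}--\ref{lem:cauchy} are written for $x_0=0$ and $\rho=1$.

\subsubsection{Reference points}
\label{sec:rule}
Both algorithms work in rounds $t=1,2,\dots$. In round $t$ all the nodes project a common \emph{reference point} $z(t)$, and the farthest projection $p(t)$ is recorded. Let
$$
r(t)=\norm{p(t)-z(t)},\qquad H(t)=\{y:\ (p(t)-z(t))^\top(y-z(t))\ge0\}.
$$
Put $\tau_q=2^{-2^q}$ for $q=2,3,\dots$. If $r(t)>0$, the \emph{level} $q(t)$ of round $t$ is the least $q\ge2$ such that $r(t)\ge\tau_q$. Let $m_q(t)$ be the number of rounds $s\le t$ of level $q$.

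A \emph{configuration} $w=(c,Q_2,Q_3,\dots)$ consists of a center $c\in\rr^n$ and a bounded sequence of matrices $Q_q\succeq0$. It represents concentric ellipsoids, one for each level. Let $W_t$ be the set of configurations satisfying
$$
E(c,Q_{q(s)})\subseteq H(s)\qquad\text{for all $s\le t$ with $r(s)>0$}.
$$
With $\gamma=10^{-3}$, define
\begin{align}
S_{q,t}(w)&=2^{-q}\Big(1+\frac{\gamma}{qn}\Big)^{m_q(t)}g(Q_q)^{1/q},\label{eq:S}\\
F_t(w)&=\sum_{q\ge2}\Big(S_{q,t}(w)-2^{-q}\,\frac{\tr Q_q}{n}\Big)-\norm c^2 .\label{eq:F}
\end{align}
The reference points are selected by the rule
\begin{equation}
\label{eq:rule}
z(t+2)=\text{center of a maximizer of $F_t$ over $W_t$},\qquad t\ge-1 .
\end{equation}
For $t=-1,0$ there are no constraints and $m_q(t)=0$, so that $z(1)=z(2)=0$. The shift by two leaves one round for $p(t)$ to be communicated.

A level with $m_q(t)=0$ decouples from the others, and its term is maximized by $Q_q=\sigma^2I$ for some $\sigma\in[0,1]$. Hence \eqref{eq:rule} is a finite-dimensional problem. In the variables $(c,Q_q^{1/2})$ its feasible set is closed and convex. Its objective is continuous, concave, strictly concave in $c$, and tends to $-\infty$ at infinity. So a maximizer exists, and its center is unique, whenever $W_t\ne\emptyset$.

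\subsubsection{Incremental algorithm}
The nodes form a ring which, as in \cite{FGG}, is traversed once between two consecutive measurements. Rounds coincide with time instants. Node $i$ receives $z(k)$ and $p_{i-1}(k)$ from its predecessor and computes
\begin{align}
x_i(k)&=P_{X_i(k)}[z(k)],\label{eq:I1}\\
p_i(k)&=\far_{z(k)}\{p_{i-1}(k),\,x_i(k)\},\label{eq:I2}
\end{align}
where $p_0(k)=z(k)$. Node $N$ records $p(k)=p_N(k)$ and supplies the reference points by means of \eqref{eq:rule}.

\subsubsection{Distributed algorithm}
The nodes act in parallel on a directed graph with edge set $\mathcal E(k)$. If $(j,i)\in\mathcal E(k)$, the message sent by $j$ at time $k$ is available to $i$ at time $k+1$. Given an integer $\Delta\ge1$, round $t$ consists of the instants $(t-1)\Delta<k\le t\Delta$, at which
\begin{equation}
\label{eq:D1}
x_i(k)=P_{X_i(k)}[z(t)] .
\end{equation}
The last estimates of round $t$ are compared during round $t+1$. Node $i$ sets $p_i^t(0)=x_i(t\Delta)$ and, at time $t\Delta+h$, $h=1,\dots,\Delta$, computes
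\begin{equation}
\label{eq:D2}
p_i^t(h)=\far_{z(t)}\{p_j^t(h-1):\ j=i\ \text{ or }\ (j,i)\in\mathcal E(t\Delta+h-1)\}.
\end{equation}
It then takes $p(t)=p_i^t(\Delta)$ and obtains $z(t+2)$ from its own copy of \eqref{eq:rule}. Lemma~\ref{lem:flood} will show that all the copies coincide.

\begin{remark}
As in \cite{FGG}, a node performs one projection per instant and never transmits a measurement or a set. A message contains one point of $\rr^n$ in the distributed algorithm and two in the incremental one. The additional cost lies in program \eqref{eq:rule}, which gains at most one constraint per round and is assumed to be solved exactly.
\end{remark}

\begin{remark}
Each halfspace removes the reference point from the interior of the region available to one ellipsoid. The resulting loss of volume pays for raising the weight of that level in \eqref{eq:S}, and this bounds the number of rounds of each level. The decreasing exponents $1/q$ serve a different purpose: they prevent the infinitely many fine levels from keeping the center in motion.
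\end{remark}

\section{Convergence analysis}
\label{sec:conv}

\subsection{Incremental algorithm}
The hypotheses on the data are those of \cite{FGG}.

\begin{assumption}
\label{ass:1}
Every $M_i(k)$ is closed and convex.
\end{assumption}
\begin{assumption}
\label{ass:2}
$X\neq\emptyset$.
\end{assumption}

Let $\theta=P_X[0]$, so that $\norm\theta=D$. In Lemmas~\ref{lem:opt}--\ref{lem:cauchy} we use only that each $p(t)$ is the projection of $z(t)$ on \emph{some} closed convex set containing $\theta$. By \eqref{eq:proj}, \eqref{eq:incl} and $r(t)\ge\tau_{q(t)}$, this implies
\begin{equation}
\label{eq:wstar}
w^\star=(\theta,\tau_2^2I,\tau_3^2I,\dots)\in W_t\qquad\text{for all }t .
\end{equation}
In particular, \eqref{eq:rule} is well defined at every round. Let $w_t$ be a maximizer of $F_t$ over $W_t$, and let $\Phi_t=F_t(w_t)$. Note that $W_{t+1}\subseteq W_t$. We start with a geometric fact.

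\begin{lemma}
\label{lem:mid}
Let $Q,Q'\succeq0$, and suppose that $E(c',Q')\subseteq\{y:b^\top(y-c)\ge0\}$ for some $b\ne0$. Then there is $R\succeq0$ such that
\begin{itemize}
\item[(i)] every halfspace containing $E(c,Q)$ and $E(c',Q')$ contains $E(\frac{c+c'}2,R)$;
\item[(ii)] $\tr R\le\frac12(\tr Q+\tr Q')+\frac1{16}\norm{c'-c}^2$;
\item[(iii)] $g(R)^{1/q}\ge\big(1+\frac1{100qn}\big)\frac12\big(g(Q)^{1/q}+g(Q')^{1/q}\big)$ for all $q\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $d=c'-c$, and let $A$ and $\Gamma$ be the arithmetic and geometric means of $g(Q)$ and $g(Q')$. By the convexity properties recalled after \eqref{eq:incl}, the matrix $R_1=\frac14(Q^{1/2}+Q'^{1/2})^2$ satisfies (i), (ii) and $g(R_1)\ge A$.

Suppose that $\Gamma>0$. Write $Q=LL^\top$ and $Q'=L\Lambda^2L^\top$, with $\Lambda$ diagonal and positive definite, and set $G=L\Lambda L^\top$. Then $g(G)=\Gamma$, $2G\preceq Q+Q'$, and $a^\top Ga\le(a^\top Qa)^{1/2}(a^\top Q'a)^{1/2}$ for every $a$. Define
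$$
R_2=\tfrac18(Q+Q')+\tfrac34G+\tfrac1{16}dd^\top .
$$
One has $G\preceq R_2\preceq\frac12(Q+Q')+\frac1{16}dd^\top$, so $R_2$ satisfies (ii). To check (i), let $\{y:a^\top y\ge\beta\}$ contain both ellipsoids, and put
$$
\sigma=\|Q^{1/2}a\|,\quad\sigma'=\|Q'^{1/2}a\|,\quad\delta=a^\top d,\quad h=\tfrac12a^\top(c+c')-\beta .
$$
By \eqref{eq:incl}, $h\ge\max\{\sigma+\frac\delta2,\sigma'-\frac\delta2\}=\frac12(\sigma+\sigma')+\frac12|\sigma-\sigma'+\delta|$. Since $\delta^2\le2(\sigma-\sigma')^2+2(\sigma-\sigma'+\delta)^2$, we get
$$
h^2\ge\sigma\sigma'+\frac{(\sigma-\sigma')^2}4+\frac{(\sigma-\sigma'+\delta)^2}4
\ge\sigma\sigma'+\frac{(\sigma-\sigma')^2}8+\frac{\delta^2}{16}\ge a^\top R_2a ,
$$
which proves (i). Now compute $\sigma,\sigma',\delta$ for $a=b$. The hypothesis gives $\delta\ge\sigma'$, whence
$$
\frac{b^\top R_2b}{b^\top Gb}\ge\frac34+\frac{2\sigma^2+3\sigma'^2}{16\,\sigma\sigma'}\ge\frac34+\frac{\sqrt6}8>1.05 .
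$$
All the eigenvalues of $G^{-1}R_2$ are at least $1$ and the largest exceeds $1.05$. Therefore $g(R_2)\ge1.05^{1/(2n)}\Gamma$.

Let $R$ be the one of $R_1,R_2$ with the larger determinant, or $R=R_1$ if $\Gamma=0$. The power mean of order $1/q$ of $g(Q)$ and $g(Q')$ is at most the one of order $1/2$, which equals
$$
\frac{A+\Gamma}2\le\frac{1+1.05^{-1/(2n)}}2\,g(R)\le e^{-1/(100n)}g(R).
$$
The last step uses $1.05^{-1/(2n)}\le1-\frac1{50n}$. Raising to the power $1/q$ yields (iii).
\end{proof}

The next lemma collects three consequences of the optimality of $w_t$.

\begin{lemma}
\label{lem:opt}
Let $t\ge-1$ and let $w\in W_t$ have center $c$. Then
\begin{align}
\norm{c-z(t+2)}^2&\le\Phi_t-F_t(w),\label{eq:a}\\
S_{q,t}(w)&\le6\,S_{q,t}(w_t)+6\cdot4^{-q}\big(\Phi_t-F_t(w)\big),\qquad q\ge2.\label{eq:b}
\end{align}
If moreover $w\in W_{t+2}$ and round $t+2$ has level $q$, then
\begin{equation}
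\label{eq:c}
\frac{S_{q,t}(w)}{100qn}\le\Phi_t-F_t(w).
\end{equation}
\end{lemma}
\begin{proof}
Let $d=c-z(t+2)$. For $\lambda\in(0,1)$, let $w^\lambda\in W_t$ be the combination of $w_t$ and $w$ with weights $1-\lambda$ and $\lambda$, taken in the variables $(c,Q_q^{1/2})$. The sum in \eqref{eq:F} is concave in these variables, so
$$
\Phi_t\ge F_t(w^\lambda)\ge(1-\lambda)\Phi_t+\lambda F_t(w)+\lambda(1-\lambda)\norm d^2 .
$$
Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives \eqref{eq:a}.

The function $F_t-S_{q,t}$ is concave as well. Since $g$ is concave and nonnegative, $S_{q,t}(w^\lambda)\ge\lambda^{1/q}S_{q,t}(w)$. Hence
$$
\Phi_t\ge(1-\lambda)\big(\Phi_t-S_{q,t}(w_t)\big)+\lambda\big(F_t(w)-S_{q,t}(w)\big)+\lambda^{1/q}S_{q,t}(w),
$$
which implies $(\lambda^{1/q}-\lambda)S_{q,t}(w)\le S_{q,t}(w_t)+\lambda(\Phi_t-F_t(w))$. For $\lambda=4^{-q}$ one has $\lambda^{1/q}-\lambda\ge3/16$, and \eqref{eq:b} follows.

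Finally, under the last hypothesis, the $q$-th ellipsoid of $w$ lies in $H(t+2)$, whose boundary passes through the center of $w_t$. Apply Lemma~\ref{lem:mid} to the $q$-th ellipsoids of $w_t$ and $w$, and replace the $q$-th matrix of $w^{1/2}$ by $R$. By (i), the new configuration belongs to $W_t$. By (ii) and (iii), its value is at least
$$
\frac{\Phi_t+F_t(w)}2+\Big(\frac14-\frac{2^{-q}}{16n}\Big)\norm d^2+\frac{S_{q,t}(w)}{200qn}.
$$
This cannot exceed $\Phi_t$, which proves \eqref{eq:c}.
\end{proof}

Let $I_t=F_t-F_{t-1}\ge0$, $t\ge0$, be the increase of the objective due to the weights. If round $t$ has level $q$, then $I_t=\frac{\gamma}{qn}S_{q,t-1}$. If $t=0$ or $r(t)=0$, then $I_t=0$.

\begin{lemma}
\label{lem:count}
The sequence $\{\Phi_t\}$ converges, $\sum_tI_t(w_t)<\infty$, and for all $t$ and $q$
\begin{equation}
\label{eq:m}
m_q(t)\le\frac n\gamma\big(2^q+q^2+q\log(1+D^2)\big).
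\end{equation}
\end{lemma}
\begin{proof}
One has $S_{q,t-1}\le(1+\gamma)S_{q,t-2}$ and $8\gamma(1+\gamma)\le1/100$. Hence \eqref{eq:c} gives
\begin{equation}
\label{eq:delay}
F_{t-2}(w)+8I_t(w)\le\Phi_{t-2},\qquad w\in W_t,\ t\ge1,
\end{equation}
the case $r(t)=0$ being trivial. Define $\Psi_{-1}=\Psi_0=\Phi_0$ and $\Psi_t=\frac12(\Psi_{t-1}+\Phi_{t-2})$ for $t\ge1$. We claim that
\begin{equation}
\label{eq:psi}
F_{t-1}(w)+4I_t(w)\le\Psi_t,\qquad w\in W_t,\ t\ge0 .
\end{equation}
This is clear for $t=0$. Averaging the claim for $t-1$ with \eqref{eq:delay} gives $F_{t-2}+2I_{t-1}+4I_t\le\Psi_t$ on $W_t$. Since $F_{t-2}+2I_{t-1}\ge F_{t-1}$, the claim holds for $t$.

Taking $w=w_t$ in \eqref{eq:psi} yields
\begin{equation}
\label{eq:drop}
\Phi_t+3I_t(w_t)\le\Psi_t .
\end{equation}
Thus $\Psi_t\le\frac12(\Psi_{t-1}+\Psi_{t-2})$ and, by induction, $\Phi_t\le\Psi_t\le\Phi_0$. Since $g^{1/q}-g^2\le1$, one has $\Phi_0\le\sum_{q\ge2}2^{-q}=\frac12$. Together with \eqref{eq:wstar}, this gives
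\begin{equation}
\label{eq:sandwich}
S_{q,t}(w^\star)-\tfrac12-D^2\le F_t(w^\star)\le\Phi_t\le\Psi_t\le\tfrac12 .
\end{equation}
Therefore
$$
2^{-q}\Big(1+\frac\gamma{qn}\Big)^{m_q(t)}2^{-2^q/q}\le1+D^2 .
$$
Taking logarithms and using $\log(1+u)\ge u$ for $u\in[0,1]$ proves \eqref{eq:m}.

Now set $V_t=2\Psi_t+\Psi_{t-1}$. This sequence is bounded by \eqref{eq:sandwich}, and it satisfies $V_{t-1}-V_t=\Psi_{t-2}-\Phi_{t-2}\ge0$. Hence it has a limit $V$, and $\sum_t(\Psi_t-\Phi_t)<\infty$. By \eqref{eq:drop}, $\sum_tI_t(w_t)<\infty$. Lastly, the identity
$$
\Psi_t-\tfrac V3=\tfrac12(V_t-V)-\tfrac12\big(\Psi_{t-1}-\tfrac V3\big)
$$
shows that $\Psi_t\to V/3$, and so $\Phi_t\to V/3$.
\end{proof}

The proofs in \cite{FGG} rest on the monotonicity of the distance to a feasible point. That property is not available here, and convergence requires a different argument.

\begin{lemma}
\label{lem:cauchy}
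The sequence $\{z(t)\}$ converges and $r(t)\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:m}, each level occurs finitely often, so $r(t)\to0$. Put $\alpha_h=6I_h(w_h)$ and $\beta_h=6\cdot4^{-q(h)}$, with $\beta_h=0$ if $r(h)=0$. By Lemma~\ref{lem:count}, $\sum_h\alpha_h<\infty$ and
$$
\sum_h\beta_h\le6\sum_{q\ge2}4^{-q}\sup_tm_q(t)<\infty .
$$
If $r(h)>0$, then $I_h$ is $S_{q(h),h}$ times a constant in $(0,1)$. Hence \eqref{eq:b} implies, for every $h\ge1$,
\begin{equation}
\label{eq:inc}
I_h(w)\le\alpha_h+\beta_h\big(\Phi_h-F_h(w)\big),\qquad w\in W_h .
\end{equation}
Take $u$ so large that $\sum_{h>u}\beta_h\le\frac12$, and let $t>u$. For $u\le s\le t$ one has $w_t\in W_s$, so that $\delta_s=\Phi_s-F_s(w_t)\ge0$. Let $\bar\delta$ be the largest of these numbers. By \eqref{eq:inc},
$$
\delta_s=\Phi_s-\Phi_t+\sum_{h=s+1}^tI_h(w_t)\le\Phi_s-\Phi_t+\sum_{h>u}\alpha_h+\frac{\bar\delta}2 .
$$
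Maximizing over $s$ and using \eqref{eq:a}, we obtain
$$
\norm{z(t+2)-z(u+2)}^2\le\bar\delta\le2\sup_{s,s'\ge u}|\Phi_s-\Phi_{s'}|+2\sum_{h>u}\alpha_h .
$$
The right-hand side vanishes as $u\to\infty$, so $\{z(t)\}$ is a Cauchy sequence.
\end{proof}

We return to the original coordinates. For $0<\varepsilon\le\rho/4$, let
$$
\ell=\log\frac\rho\varepsilon,\qquad K(\varepsilon)=n\Big(\ell+(\log\ell)^2\log\Big(1+\frac D\rho\Big)\Big).
$$
If $D\le\rho$, then $K(\varepsilon)\le3n\log(\rho/\varepsilon)$.

\begin{theorem}
\label{th:inc}
There is an absolute constant $C$ with the following property. Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for any $x_0$ and $\rho>0$, the estimates of algorithm \eqref{eq:I1}--\eqref{eq:I2} converge to a common point $\hat x\in X$, and
$$
T(\varepsilon)\le C\,K(\varepsilon)\qquad\text{for all }0<\varepsilon\le\rho/4 .
$$
\end{theorem}
\begin{proof}
Let $x_0=0$ and $\rho=1$. By \eqref{eq:I2}, $p(k)$ is the projection of $z(k)$ on one of the sets $X_i(k)\supseteq X$, and $\norm{x_i(k)-z(k)}\le r(k)$ for all $i$. By Lemma~\ref{lem:cauchy}, every $x_i(k)$ tends to $\hat x=\lim z(k)$. For $k\ge h$, the point $x_i(k)$ lies in the closed set $X_i(h)$. Hence $\hat x\in X_i(h)$ for all $i$ and $h$, that is, $\hat x\in X$.

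Since $x_j(k)\in X_j(k)$, one has $e(k)\le2r(k)$. Let $J$ be the least integer with $2^J\ge\ell+1$. As $\ell\ge2$, we have $J\ge2$ and $2^J\le3\ell$. If $e(k)>\varepsilon$, then $r(k)>\varepsilon/2\ge\tau_J$, so round $k$ has level at most $J$. Summing \eqref{eq:m} over $q\le J$ and using $q^2\le2^{q+1}$ gives
$$
T(\varepsilon)\le\frac n\gamma\Big(18\,\ell+\big(\log(3\ell)\big)^2\log(1+D^2)\Big)\le C\,K(\varepsilon).\qedhere
$$
\end{proof}

\subsection{Distributed algorithm}
In this scenario a round has to be long enough for a message to cross the network.

\begin{assumption}
\label{ass:3}
For all $k\ge1$ and all $i,j$, there are nodes $j=i_0,i_1,\dots,i_\Delta=i$ such that, for $h=1,\dots,\Delta$, either $i_h=i_{h-1}$ or $(i_{h-1},i_h)\in\mathcal E(k+h-1)$.
\end{assumption}

For the fixed strongly connected graphs of \cite{FGG}, any upper bound on the diameter is admissible. If every $B$ consecutive graphs have a strongly connected union, as in \cite{FGG19}, one can take $\Delta=NB$.

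\begin{lemma}
\label{lem:flood}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, all the nodes compute the same $z(t)$ and $p(t)$, and
$$
p(t)=\far_{z(t)}\{x_1(t\Delta),\dots,x_N(t\Delta)\}.
$$
\end{lemma}
\begin{proof}
The points $z(1)$ and $z(2)$ are common. If $z(t)$ is common, all the nodes take maxima in \eqref{eq:D2} with respect to the same total order. The overall maximum is never discarded, and it reaches every node along the paths of Assumption~\ref{ass:3}. So $p(t)$ is common and has the stated form. Since \eqref{eq:rule} determines $z(t+2)$ uniquely from the first $t$ pairs $(z(s),p(s))$, the claim follows by induction.
\end{proof}

\begin{theorem}
\label{th:dist}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, for any $x_0$ and $\rho>0$, the estimates of algorithm \eqref{eq:D1}--\eqref{eq:D2} converge to a common point $\hat x\in X$, and
$$
T(\varepsilon)\le C\,\Delta\,K(\varepsilon)\qquad\text{for all }0<\varepsilon\le\rho/4 .
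$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:flood}, $p(t)$ is the projection of $z(t)$ on one of the sets $X_i(t\Delta)$, so Lemmas~\ref{lem:count} and~\ref{lem:cauchy} apply. If $k$ belongs to round $t$, then $X_i(k)\supseteq X_i(t\Delta)$, and
$$
\norm{x_i(k)-z(t)}\le\dist(z(t),X_i(t\Delta))\le r(t).
$$
Convergence to a point of $X$ follows as in Theorem~\ref{th:inc}. Moreover, $e(k)>\varepsilon$ is possible only in the rounds with $r(t)>\varepsilon/2$. The proof of Theorem~\ref{th:inc} shows that there are at most $CK(\varepsilon)$ such rounds, and each has $\Delta$ instants.
\end{proof}

\begin{corollary}
\label{cor:geom}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and let $D\le\rho$. Among any $m\ge12C\Delta n$ instants, there is one at which
$$
e(k)\le\rho\,2^{-m/(6C\Delta n)} .
$$
\end{corollary}
\begin{proof}
If $\varepsilon$ equals the right-hand side, Theorem~\ref{th:dist} gives $T(\varepsilon)\le m/2$.
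\end{proof}

In other words, the errors $e(k)$, sorted in decreasing order, decay geometrically at a rate which does not depend on the data.

\begin{remark}
\label{rem:forget}
Lemmas~\ref{lem:opt}--\ref{lem:cauchy} do not require nested sets. Suppose that each node projects only on the intersection of its measurement sets of the current round, discarding the older ones. The proof of Theorem~\ref{th:dist} shows that the estimates still converge to a common point $\hat x$, and that the bound on $T(\varepsilon)$ holds with these sets in place of $X_j(k)$. The conclusion $\hat x\in X$ is replaced by $\dist(\hat x,M_i(k))\to0$ for every $i$.
\end{remark}

\subsection{Lower bounds}
On a fixed graph of diameter $\Delta$ there are two nodes $i\ne j$ such that $x_i(k)$ cannot depend on the sets $M_j(h)$ with $h>k-\Delta$, whatever messages are sent. In the incremental scenario with $N\ge2$, the same holds for $i=1$, $j=N$ and $\Delta=1$. A standard bisection argument then shows that Theorems~\ref{th:inc} and~\ref{th:dist} are optimal up to an absolute factor, over the problems with $D\le\rho$ and for $\varepsilon\le\rho/(9n)$.

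\begin{theorem}
\label{th:low}
Consider any deterministic estimator for which, for some $i\ne j$ and all $k$, $x_i(k)$ does not depend on $M_j(h)$, $h>k-\Delta$. There are data satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, with $D\le\rho$, such that
$$
T(\varepsilon)\ge\frac{\Delta n}4\log_3\frac\rho\varepsilon\qquad\text{for all }0<\varepsilon\le\frac\rho{9n}.
$$
\end{theorem}
\begin{proof}
All the nodes other than $j$ always measure $\rr^n$. Node $j$ measures a box $B_t$ at the instants $(t-1)\Delta<k\le t\Delta$. Let $B_0=x_0+[-\rho/\sqrt n,\rho/\sqrt n]^n$. To define $B_t$, split $B_{t-1}$ into three equal parts along one coordinate, the coordinates being taken cyclically. Let $s$ be the length of the side which is split.

The $\Delta$ estimates $x_i(k)$ at these instants are determined by $B_1,\dots,B_{t-1}$. Each of them is at distance at least $s/6$ from one of the two outer parts. Choose as $B_t$ an outer part for which this happens at least $\Delta/2$ times. The boxes are compact and nested, so $X\ne\emptyset$ and $D\le\rho$.

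During the $h$-th sweep of the coordinates, $s/6=\rho3^{-h}/\sqrt n$. If $\varepsilon\le\rho/(9n)$, this exceeds $\varepsilon$ for at least
$$
\log_3\frac{\rho}{\varepsilon\sqrt n}-1\ge\frac12\log_3\frac\rho\varepsilon
$$
sweeps. Each of them contains at least $\Delta n/2$ instants with $\dist(x_i(k),X_j(k))>\varepsilon$.
\end{proof}

For comparison, the schemes of \cite{FGG} are
\begin{equation}
\label{eq:old}
x_i(k)=P_{X_i(k)}[x_{i-1}(k)]\qquad\text{and}\qquad x_i(k)=P_{X_i(k)}\Big[\sum_ja_{ij}x_j(k-1)\Big],
\end{equation}
where in the first one node $1$ projects $x_N(k-1)$. The familiar example of two nearly parallel lines shows that they are exponentially slower in the worst case.

\begin{proposition}
\label{prop:old}
Let $n=2$, $N\ge2$ and $0<\varepsilon\le\rho/4$. There is a problem with $D=\rho$ for which both schemes \eqref{eq:old}, started at $x_0$, have $T(\varepsilon)\ge\rho^2/(8\varepsilon^2)-1$. This holds for all row-stochastic weights, even time-varying ones.
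\end{proposition}
\begin{proof}
Let $\alpha=\arcsin(2\varepsilon/\rho)$, $u_1=(\cos\alpha,\sin\alpha)$ and $u_i=(1,0)$ for $i\ge2$. Take $M_i(k)=\rr u_i$ and $x_0=(\rho,0)$, so that $X=\{0\}$. Write $x_i(k)=\lambda_i(k)u_i$. Passing from one line to the other multiplies the coefficient by $\cos\alpha$. Hence $\lambda_i(k)\ge\rho\cos^{2k}\alpha$ in both schemes, and
$$
e(k)\ge\lambda_1(k)\sin\alpha\ge2\varepsilon(1-4k\varepsilon^2/\rho^2).
$$
This exceeds $\varepsilon$ for all $k<\rho^2/(8\varepsilon^2)$.
\end{proof}

\section{Application to linear regression models}
\label{sec:app}
Let node $i$ observe
$$
y_i(k)=\varphi_i(k)^\top\theta^\star+v_i(k),\qquad\norm{\varphi_i(k)}=1,\qquad|v_i(k)|\le\eta_i ,
$$
so that $M_i(k)=\{x:|y_i(k)-\varphi_i(k)^\top x|\le\eta_i\}$. Let Assumption~\ref{ass:3} hold, and let $\norm{\theta^\star-x_0}\le\rho$ and $\varepsilon\le\rho/4$. By Theorem~\ref{th:dist}, at all but $3C\Delta n\log(\rho/\varepsilon)$ instants $k$,
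$$
|y_j(h)-\varphi_j(h)^\top x_i(k)|\le\eta_j+\varepsilon\qquad\text{for all $i,j$ and all $h\le k$}.
$$
Each node thus fits the whole record of the network, of which it has seen only its own part. The regressors and the noise may be chosen adversarially.

In the example of \cite{FGG} the regressors are constant, and each $X_j(k)$ is a strip with a fixed normal. Hoffman's error bound \cite{H52} then provides $\kappa\ge1$, depending only on the regressors, such that
$$
\dist\Big(x,\bigcap_jX_j(k)\Big)\le\kappa\max_j\dist(x,X_j(k))\qquad\text{for all $x$ and $k$}.
$$
Hence every estimate is within $\varepsilon$ of the current \emph{global} feasible set at all but $3C\Delta n\log(\kappa\rho/\varepsilon)$ instants. Poor conditioning of the regressors enters only through $\log\kappa$. By contrast, the slow example of Proposition~\ref{prop:old} is a noiseless regression problem of this very type.

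With time-varying regressors, the number of facets of $X_i(k)$ may grow without bound. The variant of Remark~\ref{rem:forget} needs projections on at most $\Delta$ strips, and its limit satisfies
$$
\limsup_{k\to\infty}|y_i(k)-\varphi_i(k)^\top\hat x|\le\eta_i .
$$
If the pairs $(\varphi_i(k),v_i(k))$ are independent and identically distributed in $k$, then almost surely each data pair $(\varphi_i(h),y_i(h))$ is a limit of later ones. In that case $\hat x\in X$ almost surely for this variant too.

\section{Conclusions}
\label{sec:concl}
Convexity and consistency of the measurement sets suffice for a network to reach a common feasible point with only $O(\Delta n\log(\rho/\varepsilon))$ instants of error larger than $\varepsilon$, for every $\varepsilon$ at once. This order is optimal for deterministic estimators, and it is attained by exchanging estimates only. It improves exponentially on the worst case of cyclic projections and projected averaging.

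The results count time steps and transmissions. The constant $C$ has not been optimized, and the algorithms have not been tested numerically. It remains open whether program \eqref{eq:rule} can be replaced by a recursion of fixed size, and whether the same rate can be reached with such short messages when no bound on the diameter is known.

\begin{thebibliography}{99}
\bibitem{S68} F.~C. Schweppe, ``Recursive state estimation: unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Automat. Control}, vol.~13, 1968.
\bibitem{MV91} M.~Milanese and A.~Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: an overview,'' \emph{Automatica}, vol.~27, 1991.
\bibitem{FGG} F.~Farina, A.~Garulli, and A.~Giannitrapani, ``Distributed interpolatory algorithms for set membership estimation,'' \emph{IEEE Trans. Automat. Control}, vol.~64, pp.~3817--3822, 2019. arXiv:1804.01359.
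\bibitem{FGG19} F.~Farina, A.~Garulli, and A.~Giannitrapani, ``Distributed set membership estimation with time-varying graph topology,'' in \emph{Proc. 58th IEEE Conf. on Decision and Control}, pp.~4121--4126, 2019.
\bibitem{FGG22} F.~Farina, A.~Garulli, and A.~Giannitrapani, ``An interpolatory algorithm for distributed set membership estimation in asynchronous networks,'' \emph{IEEE Trans. Automat. Control}, vol.~67, pp.~5464--5470, 2022.
\bibitem{FM18} D.~Fullmer and A.~S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018.
\bibitem{PCC20} A.~V. Proskurnikov, G.~C. Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' \emph{Annual Reviews in Control}, vol.~49, 2020.
\bibitem{NOP10} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010.
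\bibitem{NL17} A.~Nedi\'c and J.~Liu, ``On convergence rate of weighted-averaging dynamics for consensus problems,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017.
\bibitem{RZ23} S.~Reich and R.~Zalas, ``Polynomial estimates for the method of cyclic projections in Hilbert spaces,'' \emph{Numerical Algorithms}, 2023. arXiv:2205.13843.
\bibitem{TKE88} S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Math. Doklady}, vol.~37, 1988.
\bibitem{TL87} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{BNA14} M.~B\"urger, G.~Notarstefano, and F.~Allg\"ower, ``A polyhedral approximation framework for convex and robust distributed optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{LPS21} A.~Liu, R.~Paes Leme, and J.~Schneider, ``Optimal contextual pricing and extensions,'' in \emph{Proc. ACM-SIAM Symp. on Discrete Algorithms}, 2021.
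\bibitem{G21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider, ``Contextual recommendations and low-regret cutting-plane algorithms,'' in \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{LW94} N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Information and Computation}, vol.~108, 1994.
\bibitem{B20} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke, ``Chasing nested convex bodies nearly optimally,'' in \emph{Proc. ACM-SIAM Symp. on Discrete Algorithms}, 2020.
\bibitem{H52} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\end{thebibliography}

\end{document}
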